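# CONVERGENCE AND NONCONVERGENCE OF THE MONOTONE SCHEME FOR $L^p(\Omega)$, $p\in(0,1)$, CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone scheme of Ito and Kunisch for $H^1$-regularized $L^p$ problems is studied for a fixed smoothing parameter $\varepsilon$. It is known to converge along subsequences. We show that this cannot be improved to convergence of the sequence. For denoising and for Poisson control on the disc, and for every sufficiently small $\varepsilon$, we construct $C^\infty$ data and an initial guess whose iterates accumulate on an entire circle of stationary points. Conversely, on any bounded Lipschitz domain the sequence converges strongly if $\beta p(1-p)\varepsilon^{p-2}$, where $\beta$ is the weight of the $L^p$ term, does not exceed the second eigenvalue of the quadratic part of the cost. On the disc this bound is exact for denoising. It is also exact for Poisson control if the weight of the $H^1$ term is at least $1/100$.

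**Key words.** $L^p$ minimization, optimal control, monotone scheme, iteratively reweighted least squares, Kurdyka–Łojasiewicz inequality, nonconvergence

**AMS subject classifications.** 49M05, 49K20, 65K10, 35B40

## 1. Introduction.

Cost functionals containing $\int_\Omega|u|^p\,dx$ with $p\in(0,1)$ are used to obtain controls with small support. They are commonly minimized by smoothing the integrand on $\{|u|\le\varepsilon\}$ and solving a sequence of weighted quadratic problems. Ito and Kunisch [9, section 5] analyzed such a scheme in $H^1(\Omega)$. They proved that the cost decreases and that a subsequence of the iterates converges weakly to a stationary point [9, Theorem 5.4].

Later extensions in infinite dimensions are also subsequential. We mention [3] for fractional Sobolev spaces and vanishing $\varepsilon$, and [7] for sequence spaces, where the passage to the whole sequence is raised as a difficulty in Remark 3. In finite dimensions this passage follows from the Kurdyka–Łojasiewicz inequality [5, 11]. For elliptic functionals with analytic integrands the corresponding tool is due to Simon [17]. The integrand in [9] is of class $C^{1,1}$ and consists of three explicit analytic pieces, so one might expect convergence here as well, at least for smooth data.

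We show that this expectation is wrong, and in two model problems we determine exactly when convergence can fail. The relevant quantity is the largest negative curvature of the smoothed penalty,
$$\kappa=\beta p(1-p)\varepsilon^{p-2}.$$
Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of the quadratic part of the cost. The cost is convex for $\kappa\le\mu_1$. Convergence for all data persists up to and including $\kappa=\mu_2$. On the disc it fails for every $\kappa>\mu_2$, both for denoising and for Poisson control with $H^1$ weight $\alpha\ge1/100$. In these examples the Kurdyka–Łojasiewicz inequality fails for every desingularizing function.

Spiralling gradient trajectories go back to the example in [13]; see [2] for descent methods. The work closest to ours is that of Poláčik and Rybakowski [15], who obtained a circle as the limit set of a semilinear heat equation on the disc. It was extended to arbitrary domains in [16]. In these papers a nonlinearity depending on $(x,u)$ is designed for the purpose. Here the nonlinearity, the operator, and all parameters are prescribed, and the only part of the equation at our disposal is a smooth right-hand side. Park and Pego [14] found nonconvergence with a fixed piecewise linear or cubic nonlinearity, for a nonlocal flow without diffusion. The examples in [4, 18] concern finite-dimensional methods with a varying smoothing parameter.

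Our convergence result rests on a known principle, namely that a single degenerate direction does not obstruct convergence [8, 12]. We use it in the form of a gradient inequality along a curve of limit points, as in [14, section 3].

The paper is organized as follows. Section 2 contains the convergence theorem. Section 3 is devoted to the counterexample, for a class of rotation invariant operators. In section 4 both results are applied to denoising and optimal control.

## 2. Monotone scheme: Convergence up to the second eigenvalue.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $V=H^1(\Omega)$. We write $\|\cdot\|$, $\|\cdot\|_*$, and $|\cdot|_q$ for the norms of $V$, $V^*$, and $L^q(\Omega)$, and $(\cdot,\cdot)$ for the $L^2$ inner product. Let $Y$ be a Hilbert space, $K\in\mathcal L(V,Y)$, $f\in Y$, $p\in(0,1)$, and $\alpha,\beta,\varepsilon>0$. The functional of [9] is
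$$
J(u)=\frac12|Ku-f|_Y^2+\frac\alpha2|\nabla u|_2^2+\beta\int_\Omega\psi_\varepsilon(u^2)\,dx,\qquad
\psi_\varepsilon(t)=\begin{cases}\frac p2\varepsilon^{p-2}t+(1-\frac p2)\varepsilon^p,&t\le\varepsilon^2,\\ t^{p/2},&t>\varepsilon^2.\end{cases}
$$
Let $A=-\alpha\Delta+K^*K$, with Neumann boundary conditions, and let $\mu_1\le\mu_2\le\dots$ be its eigenvalues, counted with multiplicity. Set
$$
w(t)=\frac{\beta p}{\max(\varepsilon,|t|)^{2-p}},\qquad g(t)=w(t)\,t,\qquad w_0=w(0),\qquad \kappa=(1-p)w_0.
$$
Then $J'(u)=Au+g(u)-K^*f$, and $u$ is called stationary if $J'(u)=0$. The monotone scheme is
$$
(A+w(u_k))\,u_{k+1}=K^*f.\tag{2.1}
$$
Equivalently, $u_{k+1}=T(u_k)$ with $T(u)=u-(A+w(u))^{-1}J'(u)$. The functions $w$ and $g$ are Lipschitz continuous, and
$$
g'(t)=w_0\ \text{ for }|t|<\varepsilon,\qquad g'(t)=-\kappa\,(\varepsilon/|t|)^{2-p}\ \text{ for }|t|>\varepsilon.\tag{2.2}
$$

**Lemma 2.1.** *Let $\{u_k\}$ be generated by (2.1). There are constants $c,C>0$ such that*
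$$
J(u_{k+1})+c\|u_{k+1}-u_k\|^2\le J(u_k),\qquad \|J'(u_k)\|_*\le C\|u_{k+1}-u_k\|.\tag{2.3}
$$
*The sequence is relatively compact in $V$. Each accumulation point is stationary and has the value $\lim J(u_k)$.*

*Proof.* Put $d_k=u_{k+1}-u_k$. The proof of [9, Theorem 5.4] shows that $\{u_k\}$ is bounded in $V$ and that
$$J(u_{k+1})+\tfrac12\langle(A+w(u_k))d_k,d_k\rangle\le J(u_k).$$
By boundedness, $w(u_k)$ exceeds a fixed positive number on at least half of $\Omega$. Poincaré's inequality then makes $A+w(u_k)$ uniformly coercive. Together with $J'(u_k)=-(A+w(u_k))d_k$ this gives (2.3), and hence $J'(u_k)\to0$. Finally,
$$(A+1)u_k=J'(u_k)+K^*f+u_k-g(u_k),$$
and the right-hand side is relatively compact in $V^*$. ∎

**Theorem 2.2.** *Assume that either* (a) *$\kappa\le\mu_2$, or* (b) *$n=1$, $Y=L^2(\Omega)$, and $K=I$. Then for all $f\in Y$ and $u_0\in V$ the sequence (2.1) converges strongly in $V$.*

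*Proof.* We first find $\ell\in V^*$ with the following property. If $u$ and $\bar u$ lie in a given bounded set, $\bar u$ is stationary, and $\ell(u)=\ell(\bar u)$, then
$$
\|u-\bar u\|^2\le C\|J'(u)\|_*,\qquad J(u)-J(\bar u)\le C\|J'(u)\|_*^{3/2}.\tag{2.4}
$$
We write $z=u-\bar u$.

In case (a) let $\ell(u)=(u,e_1)$, where $e_1$ is a first eigenfunction of $A$. By (2.2) the function $\gamma(t)=g(t)+\kappa t$ satisfies $\gamma'(t)\ge c\min(1,||t|-\varepsilon|)$. Hence
$$(\gamma(t)-\gamma(s))(t-s)\ge c\,\frac{|t-s|^3}{1+|t-s|}.$$
The right-hand side is a convex function of $|t-s|$. Let $P$ be the $L^2$ projection onto the eigenspace of $\mu_2$. Since $z\perp e_1$ and $\kappa\le\mu_2$, Jensen's inequality yields
$$
\langle J'(u),z\rangle=\langle(A-\kappa)z,z\rangle+(\gamma(u)-\gamma(\bar u),z)\ge c\|z-Pz\|^2+c|z|_1^3\ge c'\|z\|^3.
$$
In the last step we used that $z$ is bounded and that $\|z\|\le C(\|z-Pz\|+|z|_1)$, because $P$ has finite rank. This proves the first estimate in (2.4). The same computation shows that $J$ is convex on each level set of $\ell$. Thus $J(u)-J(\bar u)\le\|J'(u)\|_*\|z\|$, which gives the second estimate.

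In case (b) let $\ell(u)$ be the value of $u$ at the left endpoint. Let $\chi\in V$ be the Riesz representative of $J'(u)$, and put $y=\alpha z'-\chi'$. Then $y'=z+g(u)-g(\bar u)-\chi$, and both $y$ and $z$ vanish at the left endpoint. Gronwall's inequality gives $\|z\|\le C\|J'(u)\|_*$. Since $J(u)-J(\bar u)\le C\|z\|^2$, we again obtain (2.4).

By Lemma 2.1 the accumulation values of $\ell(u_k)$ form a compact interval $I$. Each of them is attained at a stationary accumulation point with value $J_*=\lim J(u_k)$. If $I$ is a point, the first estimate in (2.4) shows that there is only one accumulation point, and the proof is complete.

Otherwise put $\Delta_k=J(u_k)-J_*$. All $\Delta_k$ are positive, since the sequence is not eventually constant. Whenever $\ell(u_k)\in I$, (2.3) and (2.4) give $\Delta_k^{2/3}\le C\|u_{k+1}-u_k\|$, and therefore
$$
\Delta_k^{1/3}-\Delta_{k+1}^{1/3}\ge\frac{\Delta_k-\Delta_{k+1}}{3\Delta_k^{2/3}}\ge c\|u_{k+1}-u_k\|.\tag{2.5}
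$$
So the steps with $\ell(u_k)\in I$ have finite total length. This is impossible, because $\ell(u_k)$ crosses the middle third of $I$ infinitely often with steps tending to zero. ∎

## 3. Monotone scheme: Nonconvergence on the disc.

In this section $\Omega$ is the unit disc. We assume the following.

* **(K1)** $K\in\mathcal L(L^2(\Omega),Y)$, and $Q=K^*K$ commutes with the rotations and reflections of $\Omega$.
* **(K2)** $Q$ is bounded on $C^{0,1/2}(\bar\Omega)$. If $v\in L^2(\Omega)$ is locally of class $C^{j,1/2}$ in an open subset of $\Omega$, then so is $Qv$.
* **(K3)** The range of $K^*$ contains $C_c^\infty(\Omega)$.

For $m\ge1$ let $V_m\subset V$ consist of the functions that are invariant under rotation by $2\pi/m$. We regard them as functions of $(r,\vartheta)$, where $\vartheta\in\mathbb R/2\pi\mathbb Z$ is $m$ times the polar angle. Their integrals over $\Omega$ are then taken with respect to $r\,dr\,d\vartheta$. The word "even" refers to $\vartheta$, and we write $v_\theta(r,\vartheta)=v(r,\vartheta-\theta)$.

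An eigenvalue of $A$ is called *rotational of order $m$* if its eigenspace in $V_m$ is spanned by two functions $a(r)\cos\vartheta$ and $a(r)\sin\vartheta$. Such an eigenvalue is positive.

**Theorem 3.1.** *Assume* (K1)–(K3). *Let $\mu$ be a rotational eigenvalue of order $m$, and let $\kappa>\mu$. Then there exist $f\in Y$, $u_0\in V_m$, $\zeta\in C_c^\infty(\Omega)$, and a nonradial $U\in C^1(\bar\Omega)\cap V_m$ such that the set of accumulation points of (2.1) is the circle*
$$\mathcal S=\{U_\theta+\zeta:\ \theta\in\mathbb R/2\pi\mathbb Z\}.$$
*The data satisfy $K^*f=Q\hat b+\hat h$ with $\hat b,\hat h\in C_c^\infty(\Omega)$. If $m=1$ and $\mu=\mu_1$, the conclusion holds for all $u_0$ in a nonempty open subset of $V$.*

The proof occupies the rest of this section. We first find radial data with a circle of stationary points at which the Hessian has one additional null direction. We arrange that these stationary points touch the level $\varepsilon$ at two radii, once from above and once from below. A displacement $\rho>0$ in the null direction then raises the cost at one contact and lowers it at the other. Both contacts are flat in the radial direction, which permits smooth data. They are matched so that the net change of the cost is, to leading order,
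$$
E(\theta,\rho)=\rho^{11/4}\big(2+\sin(\theta+6\log\rho)\big).\tag{3.1}
$$
The iterates follow the spiral valley of this function.

We use two standard facts about $A+q$ with $q\in L^\infty(\Omega)$. First, if $(A+q)v=R$, then elliptic regularity and (K2) give
$$
|v|_{H^2}\le C(|v|_2+|R|_2),\qquad |v|_{W^{2,4}}\le C(|v|_2+|R|_4),\tag{3.2}
$$
and $v$ is smooth in every open set in which $q$ and $R$ are smooth.

Second, $\|qv\|_*\le C|q|_{4/3}\|v\|$. Hence the eigenvalues depend continuously on $q$ in the $L^{4/3}$ norm. If $q$ is replaced by $q+D$, a simple eigenvalue with eigenfunction $e$ changes by
$$
(De,e)/|e|_2^2+O(|D|_{4/3}^2);\tag{3.3}
$$
see [10, Chapter VII]. The same holds on invariant subspaces.

Finally, $\Lambda=w_0+\kappa$ denotes the size of the jump of $g'$ at $\varepsilon$, so that
$$
g(\varepsilon+t)=g(\varepsilon)+w_0t-\Lambda t_++O(t_+^2)\quad\text{as }t\to0.\tag{3.4}
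$$

### 3.1. A radial profile.

Let $d$ be the number of eigenvalues of $A$ in $V_m$ that are smaller than $\mu$.

**Lemma 3.2.** *There are radii $0<r_1<r_2<r_3<1$ and nonnegative radial functions $b_0,\chi_0\in C_c^\infty(\Omega)$ with the following properties.*

(i) *$b_0=\varepsilon+\exp(-1/|r-r_1|)$ near $r_1$, $b_0=\varepsilon-(r-r_2)^3$ near $r_2$, and $b_0=0$ near $r_3$. The value $\varepsilon$ is taken at exactly two further radii, and $b_0'\ne0$ there.*

(ii) *In $V_m$ the operator $H^0=A+g'(b_0)$ has $d$ negative eigenvalues. Its kernel is spanned by $e=a(r)\cos\vartheta$ and $a(r)\sin\vartheta$, where $a>0$ on $[r_1,r_3]$ and $a(r_2)=1$.*

(iii) *$b_0>\varepsilon$ on $\operatorname{supp}\chi_0$, and $c_0:=\int_\Omega g''(b_0)\chi_0e^2\,dx>0$.*

*Proof.* Let $e_*=a_*\cos\vartheta$ be an eigenfunction for $\mu$, with $a_*(r_*)>0$ for some $r_*\in(0,1)$. Since $0<\mu<\kappa$, there is $c_*>\varepsilon$ with $g'(c_*)=-\mu$. Let $4\gamma_0$ be the distance from $\mu$ to the rest of the spectrum in $V_m$. Fix $t_0\in(0,c_*-\varepsilon)$ such that $|\mu+g'(c_*+t)|\le\gamma_0$ for $|t|\le t_0$.

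For small $l>0$ put $\Omega_l=\{|r-r_*|>l,\ r<1-l\}$. Choose a nonnegative radial $b_*\in C_c^\infty(\Omega)$ which equals $c_*$ on $\Omega_l$ and satisfies (i) with $|r_i-r_*|<l$. Choose a radial cutoff function $\chi_0\in C_c^\infty(\Omega_l)$ equal to $1$ on $\Omega_{2l}$.

As $l\to0$, the potential $g'(b_*+t\chi_0)$ tends to the constant $g'(c_*+t)$ in $L^{4/3}$, uniformly for $|t|\le t_0$. For small $l$ the operator $A+g'(b_*+t\chi_0)$ therefore has exactly two eigenvalues in $[-2\gamma_0,2\gamma_0]$, and $d$ eigenvalues below this interval. The subspaces $\{a(r)\cos\vartheta\}$ and $\{a(r)\sin\vartheta\}$ are invariant, and a rotation maps one onto the other. Each contains one of the two eigenvalues, so these have a common value $\lambda(t)$.

Since $g''>0$ on $(\varepsilon,\infty)$, we have $\lambda(-t_0)<0<\lambda(t_0)$ for small $l$. Choose a zero $t_l$ of $\lambda$ and put $b_0=b_*+t_l\chi_0$. As $l\to0$ we have $t_l\to0$. By (3.2) the suitably normalized even null functions converge uniformly to $e_*$. Thus (ii) and (iii) hold for small $l$, after a rescaling of $a$. ∎

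### 3.2. A degenerate circle of stationary points.

**Proposition 3.3.** *There exist radial functions $b,h\in C_c^\infty(\Omega)$, even functions $U,\varphi\in V_m\cap W^{2,4}(\Omega)$, and disjoint open annuli $O_1,O_3$ around the radii $r_1,r_3$ such that*
$$AU+g(U)=Qb+h\tag{3.5}$$
*and the following hold.*

(i) *In $V_m$ the operator $A+g'(U)$ has $d$ negative eigenvalues. Its kernel is spanned by $\varphi$ and $\dot U:=\partial_\vartheta U$.*

(ii) *$U>-\varepsilon$ on $\bar\Omega$. The set $\{U=\varepsilon\}\setminus O_1$ is a compact subset of $\Omega$ on which $\nabla U\ne0$.*

(iii) *On $\bar O_1\cup\bar O_3$ the functions $U$ and $\varphi$ are smooth, and $\varphi(r,\pi)<0<\varphi(r,0)$. There the only critical points of $U(r,\cdot)$ are a nondegenerate maximum at $0$ and a nondegenerate minimum at $\pi$.*

(iv) *$U(r,\pi)=\varepsilon+\exp(-1/|r-r_1|)$ on $O_1$, and $|U|<\varepsilon$ on $\bar O_3$.*

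*Proof. Step 1: The unknowns.* Choose annuli $O_1,O_2,O_3$ around $r_1,r_2,r_3$ whose closures are disjoint from each other and from $\operatorname{supp}\chi_0$. We take them so thin that $a>0$ and the formulas of Lemma 3.2(i) hold on their closures. For $i=1,2$ let $\chi_i\in C_c^\infty(O_i)$ be radial, with $0\le\chi_i\le1$ and $\chi_i=1$ near $r_i$.

Let $\delta>0$ be small and $\eta=\delta^{1/3}$. Let $g_\delta$ be the convolution of $g$ with an even mollifier of width $\delta^4$. Then $g_\delta(0)=0$ and $|g_\delta-g|\le C\delta^4$.

Let $\mathcal B$ be the set of triples $(y,s,t)$, with $y\in C^1(\bar\Omega)\cap V_m$ even, such that
$$(y,e)=0,\qquad |y|_{C^1}\le\eta^{1/5},\qquad |s|\le\tfrac12,\qquad |t|\le\bar t.$$
The constant $\bar t$ will be chosen independently of $\delta$. For such a triple we set
$$
v=\delta(e+y),\qquad b=b_0+\eta t\chi_0-\chi_1\,v(r,\pi)+\delta s\chi_2,\qquad U=b+v.
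$$
The function $b$ is radial, and $b\ge\varepsilon$ on $O_1$ because $v(r,\pi)<0$ there.

For the moment we replace $g$ by the function $\tilde g$ which equals the smooth branch $g_+(u)=\beta pu^{p-1}$ at points of $O_1$ and equals $g$ elsewhere. Define
$$
R=\delta^{-1}\big(\tilde g(U)-g_\delta(b)\big)-g'(b_0)(e+y),\qquad D=\tilde g'(U)-g'(b_0).
$$
Then
$$AU+\tilde g(U)=Ab+g_\delta(b)+\delta(H^0y+R).\tag{3.6}$$
We seek a triple for which $H^0y+R=0$ and $H^0+D$ has an even null function. All estimates in Steps 2–4 are uniform on $\mathcal B$ as $\delta\to0$.

*Step 2: Expansions.* Fix $\xi_0$ with $\xi_0^3>2+|e|_\infty$, and let $Z=\{|r-r_2|\le\xi_0\eta\}$. Let $Z'$ consist of two annuli of width $C\delta$, with $C$ large, around the two transversal crossings of $b_0$. Outside $Z\cup Z'$ the values $b_0,b,U$ lie in the same interval of smoothness of $\tilde g$. Hence
$$
D=\eta t\,g''(b_0)\chi_0+O(\eta^2),\qquad R=\eta t\,g''(b_0)\chi_0(e+y)+O(\eta^2)
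$$
there. On $Z\cup Z'$ both functions are bounded. Consequently
$$|R|_4\le C\eta^{1/4},\qquad |D|_{4/3}\le C\eta^{3/4}.\tag{3.7}$$

On $Z$ write $r=r_2+\eta\xi$ and $W=s-\xi^3$. Then $b=\varepsilon+\delta W$ and $U=\varepsilon+\delta(W+\cos\vartheta+o(1))$. By (3.4) and (2.2),
$$
R=\Lambda\big[1_{\xi<0}\cos\vartheta-(W+\cos\vartheta)_++W_+\big]+o(1),\qquad
D=\Lambda\big[1_{\xi<0}-1_{W+\cos\vartheta>0}\big]+o(1).
$$
The second formula holds outside a set of $(\xi,\vartheta)$ of measure $o(1)$.

Let $\lambda$ be the eigenvalue near zero of $H^0+D$ on the even functions. Put $\Phi_1=\eta^{-1}(R,e)$ and $\Phi_2=\eta^{-1}|e|_2^2\lambda$. From (3.3), (3.7), and the formulas above we obtain
$$\Phi_i=c_0t+P_i(s)+o(1),\qquad i=1,2,$$
where
$$
\begin{aligned}
P_1(s)&=r_2\Lambda\int_{-\xi_0}^{\xi_0}\int_0^{2\pi}\big[1_{\xi<0}\cos\vartheta-(W+\cos\vartheta)_+\big]\cos\vartheta\,d\vartheta\,d\xi,\\
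P_2(s)&=r_2\Lambda\int_{-\xi_0}^{\xi_0}\int_0^{2\pi}\big[1_{\xi<0}-1_{W+\cos\vartheta>0}\big]\cos^2\vartheta\,d\vartheta\,d\xi.
\end{aligned}
$$
The integral of $\cos\vartheta$ over $\{W+\cos\vartheta>0\}$ equals $2(1-W^2)_+^{1/2}$. Therefore
$$
P_2(s)-P_1(s)=\frac23r_2\Lambda\int_{-1}^1W\sqrt{1-W^2}\;|W-s|^{-2/3}\,dW.
$$
Pairing $W$ with $-W$ shows that this number has the sign of $s$. We fix $\bar t$ with $c_0\bar t>\max_{|s|\le1/2}|P_1(s)|$. For small $\delta$ it follows that
$$
\pm\Phi_1>0\ \text{ if }t=\pm\bar t,\qquad \pm(\Phi_2-\Phi_1)>0\ \text{ if }s=\pm\tfrac12.\tag{3.8}
$$

*Step 3: Transversality.* Outside $O_1$ the equality $U=\varepsilon$ can hold only in $Z\cup Z'$. On $Z'$ we have $|\partial_rU|\ge c$. At a point of $Z$ with $U=\varepsilon$ we have $W+\cos\vartheta=o(1)$. If $|W|\le3/4$, then
$$\partial_\vartheta U=-\delta(\sin\vartheta+o(1))\neq0.$$
Otherwise $|\xi|^3\ge1/4$, and $\partial_rU=-3\eta^2\xi^2+O(\delta)\ne0$. In particular, $\{U=\varepsilon\}\setminus O_1$ is a null set. By dominated convergence, $D\in L^{4/3}$ depends continuously on $(y,s,t)$, and hence so does $\Phi_2$.

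*Step 4: A fixed point.* Let $\Pi$ be the $L^2$ projection onto $e^\perp$, and let $y^+\perp e$ be the even solution in $V_m$ of $H^0y^+=-\Pi R$. By (3.2) and (3.7), $|y^+|_{W^{2,4}}\le C\eta^{1/4}$. Since $W^{2,4}(\Omega)$ embeds compactly in $C^1(\bar\Omega)$, the map
$$
(y,s,t)\mapsto\Big(y^+,\ \operatorname{proj}_{[-1/2,1/2]}(s-\Phi_2+\Phi_1),\ \operatorname{proj}_{[-\bar t,\bar t]}(t-\Phi_1)\Big)
$$
is a continuous compact self-map of $\mathcal B$ for small $\delta$. Schauder's theorem provides a fixed point. By (3.8) its components $s$ and $t$ are not endpoints of their intervals, so $\Phi_1=\Phi_2=0$. Thus $H^0y+R=0$ and $\lambda=0$.

*Step 5: Return to $g$, and smoothness.* On $O_3$ we have $R=0$. On $O_1$,
$$
R=(e+y)\int_0^1\big[g_+'(b+\nu v)-g_+'(b_0)\big]d\nu+\delta^{-1}(g-g_\delta)(b).
$$
The first term is $O(\delta)$ in $C^1$. The function $(g-g_\delta)(b)$ is $O(\delta^4)$ and uniformly Lipschitz, so the second term is $O(\delta)$ in $C^{0,1/2}$. Interior Schauder estimates and (K2) show that $y\to0$ in $C^2_{\rm loc}(O_1\cup O_3)$ as $\delta\to0$.

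Since $y$ is even, $\partial_\vartheta y$ vanishes at $\vartheta=0$ and $\vartheta=\pi$. On compact subannuli of $O_1\cup O_3$ we therefore have
$$\partial_\vartheta U=-\delta\,(a(r)+o(1))\sin\vartheta.$$
This gives the assertion on critical points in (iii). Where $\chi_1=1$ it also gives $\min_\vartheta U=U(r,\pi)=b_0$. In the rest of $O_1$, the function $b_0-\varepsilon$ has a positive lower bound. Hence $U\ge\varepsilon$ on $O_1$, with equality only at $(r_1,\pi)$, and $\tilde g$ may be replaced by $g$.

On $O_1$ the function $v$ solves
$$-\alpha\Delta v=-Qv-g_+(b+v)+g_\delta(b),\qquad b=b_0-\chi_1v(\cdot,\pi).$$
If $v\in C^{j,1/2}_{\rm loc}(O_1)$, then the right-hand side has the same regularity, and so $v\in C^{j+2,1/2}_{\rm loc}(O_1)$. Thus $v$ is smooth in $O_1$, and $b\in C_c^\infty(\Omega)$. In $O_3$ the function $U=v$ solves $(A+w_0)U=0$ and is smooth as well. Now (3.6) gives (3.5) with $h=-\alpha\Delta b+g_\delta(b)$.

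By (3.7), the operator $A+g'(U)$ has exactly two eigenvalues near zero in $V_m$ and $d$ eigenvalues below them. Step 4 provides an even null function $\varphi$. Differentiating the rotated equation (3.5) with respect to the angle shows that the odd function $\dot U\neq0$ is a second one. This proves (i).

By (3.2), a suitable multiple of $\varphi$ tends uniformly to $e$ as $\delta\to0$, which gives the signs in (iii). The function $\varphi$ is smooth in $O_1\cup O_3$, because $g'(U)$ agrees almost everywhere with a smooth function there. We now fix a small $\delta$ and shrink $O_1$ and $O_3$ so that $\chi_1=1$ on $O_1$. Then (ii)–(iv) hold. ∎

### 3.3. Construction of the data.

We normalize $\varphi$ by $\langle(A+w(U))\varphi,\varphi\rangle=1$. Put $\vartheta_1=\pi$ and $\vartheta_3=0$. On $O_i$, $i=1,3$, define
$$
a_i(r)=|\varphi(r,\vartheta_i)|,\qquad c_i(r)=\tfrac12|\partial_\vartheta^2U(r,\vartheta_i)|.
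$$
On each of the two annuli we introduce a new radial coordinate $\xi$, vanishing at $r_i$, by
$$d\xi=\tfrac43\Lambda\,a_i^{5/2}c_i^{-1/2}\,r\,dr.$$
It is chosen so that
$$
\Lambda a_i\Big(\int_{\mathbb R}(a_is-c_i\omega^2)_+\,d\omega\Big)\,r\,dr=s_+^{3/2}\,d\xi\qquad\text{for all }s\in\mathbb R.\tag{3.9}
$$
After shrinking, both annuli correspond to the same interval $|\xi|<\bar\xi$. Define $\tau(\xi)$ by
$$U(r,\pi)=\varepsilon+a_1(r)\,\tau(\xi)\quad\text{on }O_1.$$
Through the coordinate $\xi$, we regard $\tau$ as a function on $O_3$ too.

With Euler's beta function, which has no zeros when both arguments have positive real part, put
$$
B(s)=\frac{2}{\mathrm{Beta}(\frac52,\frac54)}+\operatorname{Im}\frac{\exp(\mathrm is)}{\mathrm{Beta}(\frac52,\frac54+6\mathrm i)}.
$$
The substitution $t=\rho t'$ shows that the function (3.1) has the representation
$$
E(\theta,\rho)=\int_0^\rho(\rho-t)^{3/2}\,t^{1/4}B(\theta+6\log t)\,dt.\tag{3.10}
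$$
Define
$$
\sigma(\xi,\vartheta)=\tau^{1/4}\,\tau'\,B(\vartheta+6\log\tau)\ \text{ for }\xi>0,\qquad \sigma=0\ \text{ for }\xi\le0.
$$
We have $\tau\le C\exp(-c/|\xi|)$, while each derivative of $\log\tau$ grows at most like a power of $1/|\xi|$. Hence $\sigma$ is smooth. Moreover, $\tau'>0$ for small $\xi>0$, and
$$
|\sigma|+|\partial_\vartheta\sigma|\le C\tau^{1/4}\tau'=o(\tau)\quad\text{as }\xi\downarrow0.\tag{3.11}
$$

We decrease $\bar\xi$ so that $\tau'>0$ on $(0,\bar\xi]$, $|\sigma|\le\tau/2$, and $2a_3\tau<\varepsilon-U(r,0)$ on $O_3$. With a radial cutoff function $\chi_3\in C_c^\infty(O_3)$ equal to $1$ near $r_3$, we set
$$
\zeta=\chi_3\big[\varepsilon-U(r,0)-a_3(\tau+\sigma)\big]\ge0,\qquad \bar u^\theta=U_\theta+\zeta.
$$
On $O_3$ we then have $\bar u^\theta>-\varepsilon$ and
$$
\varepsilon-\bar u^\theta=\big[U(r,0)-U_\theta\big]+(1-\chi_3)\big(\varepsilon-U(r,0)\big)+\chi_3a_3(\tau+\sigma)\ge0.\tag{3.12}
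$$
Since $g$ is linear on $[-\varepsilon,\varepsilon]$, it follows that almost everywhere in $\Omega$
$$g(\bar u^\theta)=g(U_\theta)+w_0\zeta,\qquad g'(\bar u^\theta)=g'(U_\theta),\qquad w(\bar u^\theta)=w(U_\theta).$$

By (K3) we can choose $f\in Y$ with
$$K^*f=Qb+h+(A+w_0)\zeta.\tag{3.13}$$
This has the form stated in Theorem 3.1. By (3.5), every $\bar u^\theta$ is stationary. Hence $J$ has a constant value $J_*$ on $\mathcal S=\{\bar u^\theta\}$. With $H_\theta=A+g'(U_\theta)$ we have
$$
J'(\bar u^\theta+v)=H_\theta v+N_\theta(v),\qquad N_\theta(v)=g(\bar u^\theta+v)-g(\bar u^\theta)-g'(\bar u^\theta)v.
$$
All estimates below are uniform in $\theta$. On $O_i$ we write $\omega=\vartheta-\theta-\vartheta_i\in[-\pi,\pi]$.

**Lemma 3.4.** *For $v,\tilde v\in V_m$ we have*
$$
\|N_\theta(v)-N_\theta(\tilde v)\|_*\le C(\|v\|+\|\tilde v\|)^{9/20}\|v-\tilde v\|,\qquad |N_\theta(v)|_2\le C\|v\|^{6/5}.
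$$

*Proof.* Let $G=\big||\bar u^\theta|-\varepsilon\big|$. By Proposition 3.3 and (3.12),
$$
G\ge c\,\omega^2\ \text{ on }O_1\cup O_3,\qquad \operatorname{meas}\big(\{G\le t\}\setminus(O_1\cup O_3)\big)\le Ct.\tag{3.14}
$$
Hence $\int_\Omega G^{-s}dx\le C_s$ for $0<s<1/2$. By (2.2),
$$|g'(\bar u^\theta+t)-g'(\bar u^\theta)|\le C\min(1,|t|/G).$$
For every $\nu\in(0,1)$ this implies the pointwise bound
$$|N_\theta(v)-N_\theta(\tilde v)|\le CG^{-\nu}(|v|+|\tilde v|)^\nu|v-\tilde v|.$$
For $\nu=9/20$ we have $G^{-\nu}\in L^{21/20}$, and for $\nu=1/5$ we have $G^{-\nu}\in L^{9/4}$. Both claims follow from Hölder's inequality, since $V\subset L^q(\Omega)$ for every $q<\infty$. ∎

**Lemma 3.5.** *As $\rho\downarrow0$,*
$$(N_\theta(\rho\varphi_\theta),\varphi_\theta)=\partial_\rho E(\theta,\rho)+o(\rho^{7/4}).\tag{3.15}$$
*If $u=\bar u^\theta+\rho\varphi_\theta+z$ with $|z|_\infty\le C\rho^{6/5}$, then*
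$$(w_0u-g(u),\partial_\vartheta\zeta)=-\partial_\theta E(\theta,\rho)+o(\rho^{11/4}).\tag{3.16}$$

*Proof.* We have $|N_\theta(\rho\varphi_\theta)|\le C\rho^2+C\rho\,1_{G\le C\rho}$. By (3.14), the complement of $O_1\cup O_3$ contributes $O(\rho^2)$ to (3.15). On the two annuli, (2.2) gives
$$
N_\theta(\rho\varphi_\theta)=\begin{cases}-\Lambda(\varepsilon-\bar u^\theta-\rho\varphi_\theta)_++O(\rho^2)&\text{on }O_1,\\[2pt] -\Lambda(\bar u^\theta+\rho\varphi_\theta-\varepsilon)_++O(\rho^2)&\text{on }O_3.\end{cases}
$$
These positive parts vanish unless $\omega^2+\tau\le C\rho$. In that region, Taylor expansion in $\omega$, together with (3.11) and (3.12), yields
$$
\begin{aligned}
\varepsilon-\bar u^\theta-\rho\varphi_\theta&=a_1(\rho-\tau)-c_1\omega^2+O(\rho^{3/2}),&\quad\varphi_\theta&=-a_1+O(\rho^{1/2})&&\text{on }O_1,\\
\bar u^\theta+\rho\varphi_\theta-\varepsilon&=a_3(\rho-\tau-\sigma(\xi,\theta))-c_3\omega^2+O(\rho^{3/2}),&\quad\varphi_\theta&=a_3+O(\rho^{1/2})&&\text{on }O_3.
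\end{aligned}
$$
The region has angular width $O(\rho^{1/2})$. Thus (3.9) gives
$$
(N_\theta(\rho\varphi_\theta),\varphi_\theta)=\int_0^{\bar\xi}\Big[(\rho-\tau)_+^{3/2}-\big(\rho-\tau-\sigma(\xi,\theta)\big)_+^{3/2}\Big]d\xi+O(\rho^2),
$$
since the contributions of $\xi<0$ cancel.

The integrand vanishes for $\tau>2\rho$, and it equals $\frac32(\rho-\tau)_+^{1/2}\sigma+O(|\sigma|^{3/2})$. By the substitution $t=\tau(\xi)$ and (3.10), the first term integrates to $\partial_\rho E$. By (3.11), the integral of the second term is at most
$$o(\rho^{1/2})\int_0^{2\rho}t^{1/4}dt=o(\rho^{7/4}).$$
This proves (3.15).

For (3.16), note that $w_0u-g(u)=\Lambda(u-\varepsilon)_+(1+O(\rho))$ on $O_3$. This function again vanishes unless $\omega^2+\tau\le C\rho$. In that region $\partial_\vartheta\zeta=0$ for $\xi\le0$, while for $\xi>0$
$$
u-\varepsilon=a_3(\rho-\tau)-c_3\omega^2+o(\rho),\qquad
\partial_\vartheta\zeta=-a_3\tau^{1/4}\tau'\big(B'(\theta+6\log\tau)+O(\rho^{1/2})\big).
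$$
The part of the region with $\xi>0$ has mass $O(\rho^{7/4})$ with respect to $\tau^{1/4}\tau'\,d\xi\,d\omega$. So the error terms contribute $o(\rho^{11/4})$. By (3.9) and (3.10), the main term is
$$-\int_0^\rho(\rho-t)^{3/2}t^{1/4}B'(\theta+6\log t)\,dt=-\partial_\theta E.\qquad∎$$

### 3.4. A spiralling sequence.

The map $T$ preserves $V_m$. We equip $V_m$ with the inner products $\langle M_\theta\cdot,\cdot\rangle$, where $M_\theta=A+w(U_\theta)$, and denote the corresponding norms by $\|\cdot\|_\theta$. They are uniformly equivalent to $\|\cdot\|$. With respect to this inner product, the operator
$$L_\theta=I-M_\theta^{-1}H_\theta=M_\theta^{-1}\big(w(U_\theta)-g'(U_\theta)\big)$$
is compact, self-adjoint, and nonnegative. By Proposition 3.3(i) there is an orthogonal invariant splitting
$$V_m=\operatorname{span}\dot U_\theta\oplus\operatorname{span}\varphi_\theta\oplus V^s_\theta\oplus V_\theta^u,\qquad\dim V_\theta^u=d.$$
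On the first two summands $L_\theta=I$. For some $q\in(0,1)$, the norm of $L_\theta$ on $V^s_\theta$ and the norm of its inverse on $V_\theta^u$ are at most $q$.

We identify $V_\theta^u$ with $\mathbb R^d$ by rotating a fixed orthonormal eigenbasis. Then $L_\theta$ acts on $\mathbb R^d$ as a matrix $\mathsf L$ independent of $\theta$. The function $w(U)$ is Lipschitz. By (3.2), the functions $\dot U$ and $\varphi$ and the basis functions belong to $H^2(\Omega)$. Hence $M_\theta$, the rotated basis, and the four projections are Lipschitz functions of $\theta$. Moreover, $\theta\mapsto\bar u^\theta$ is a $C^2$ embedding of the circle into $V$.

We apply the implicit function theorem to the equation $\langle M_\theta\dot U_\theta,u-\bar u^\theta\rangle=0$. Its left-hand side is $C^1$ in $(\theta,u)$, because $M_\theta\dot U_\theta$ is the rotation of a fixed $L^2$ function. It follows that each $u\in V_m$ near $\mathcal S$ has a unique representation
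$$u=\bar u^\theta+v,\qquad v=\rho\varphi_\theta+z,\qquad z=z^s+z^u\in V_\theta^s\oplus V^u_\theta,$$
with $v$ small, and that $\theta$ is a Lipschitz function of $u$. Let $X\in\mathbb R^d$ be the coordinate vector of $z^u$. For small $\bar\rho>0$ define
$$\mathcal C=\{u:\ 0<\rho\le\bar\rho,\ \ \|z^s\|_\theta\le\rho^{7/5},\ \ |X|\le\rho^{7/5}\}.$$
The coordinates of $T(u)$ are marked by a superscript $+$.

**Lemma 3.6.** *Uniformly for $u\in\mathcal C$, as $\rho\to0$,*
$$J(u)-J_*=E(\theta,\rho)+o(\rho^{11/4}),\tag{3.17}$$
$$\theta^+=\theta+O(\rho),\qquad \rho^+=\rho-\partial_\rho E(\theta,\rho)+o(\rho^{7/4}),\tag{3.18}$$
$$\|z^{s,+}\|_{\theta^+}\le q\|z^s\|_\theta+O(\rho^{29/20}),\qquad X^+=\mathsf LX+O(\rho^{29/20}).\tag{3.19}$$
*If $\bar\rho$ is small enough, then $\mathcal C$ contains no stationary point.*

*Proof.* Integration of (3.15) gives (3.17) for $z=0$. By Lemma 3.4, adding $z$ changes $J$ by
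$$O(\|z\|^2+\rho^{29/20}\|z\|)=O(\rho^{14/5}).$$
Since $14/5>11/4$, (3.17) follows.

Next, $(A+w(u))^{-1}=M_\theta^{-1}+O(\rho)$ in $\mathcal L(V^*,V)$. Therefore
$$T(u)-\bar u^\theta=L_\theta v-M_\theta^{-1}N_\theta(v)+O(\rho^2).$$
This is $O(\rho)$, so $\theta^+-\theta=O(\rho)$, and
$$
T(u)-\bar u^{\theta^+}=(\theta^+-\theta)\dot U_\theta+\rho\varphi_\theta+L_\theta z-M_\theta^{-1}N_\theta(v)+O(\rho^2).
$$
Using the projections and norms at $\theta^+$ instead of those at $\theta$ causes a further error $O(\rho^2)$. Since $\|N_\theta(v)\|_*\le C\rho^{29/20}$, we obtain (3.19). We also obtain
$$\rho^+=\rho-(N_\theta(v),\varphi_\theta)+O(\rho^2).$$
By Lemma 3.4, $\|N_\theta(v)-N_\theta(\rho\varphi_\theta)\|_*\le C\rho^{37/20}=o(\rho^{7/4})$. Thus (3.18) follows from (3.15).

Now suppose that $u\in\mathcal C$ is stationary. Then $\rho^+=\rho$, and so $\partial_\rho E=o(\rho^{7/4})$. Moreover, $H_\theta z=-N_\theta(v)$. By (3.2) and Lemma 3.4, $u\in H^2(\Omega)$ and $|z|_\infty\le C\rho^{6/5}$. By (3.13),
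$$(A+w_0)(u-\zeta)=Qb+h+\big(w_0u-g(u)\big).$$
We test this equation with $\partial_\vartheta(u-\zeta)$. The left-hand side gives zero, because the quadratic form of $A+w_0$ is rotation invariant. The radial function $Qb+h$ gives zero too. Also $(w_0u-g(u),\partial_\vartheta u)=0$, since the integrand is an angular derivative. Hence $(w_0u-g(u),\partial_\vartheta\zeta)=0$, and (3.16) yields $\partial_\theta E=o(\rho^{11/4})$. For small $\rho$ these two estimates contradict
$$\rho\,\partial_\rho E-6\,\partial_\theta E=\tfrac{11}4E\ge\tfrac{11}4\rho^{11/4}.\qquad∎$$

*Proof of Theorem 3.1.* We first find an orbit that stays in $\mathcal C$, using a fixed point argument of Lyapunov–Perron type. Fix $\theta_0$, a number $0<\rho_0\le\bar\rho/4$, and $z_0^s\in V^s_{\theta_0}$ with $\|z_0^s\|_{\theta_0}\le\rho_0^{7/5}$.

Let $\mathbf x=(x_k)_{k\ge0}$ be a sequence in the closed unit ball of $\mathbb R^d$. Let $u_0$ have the coordinates $\theta_0,\rho_0,z_0^s$, and $X_0=\rho_0^{7/5}x_0$. Given $u_k$, we compute the coordinates of $T(u_k)$ and define $u_{k+1}$ by
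$$
\theta_{k+1}=\theta_k^+,\qquad \rho_{k+1}=\min(\rho_k^+,\bar\rho),\qquad z^s_{k+1}=z_k^{s,+},\qquad X_{k+1}=\rho_{k+1}^{7/5}x_{k+1}.
$$
By (3.18), the ratio $\rho_{k+1}/\rho_k$ is uniformly close to $1$ when $\bar\rho$ is small. Since $29/20>7/5$, (3.19) then shows that all $u_k$ belong to $\mathcal C$ and that
$$\rho_{k+1}^{-7/5}X_k^+=\mathsf Lx_k+\nu_k(\mathbf x),\qquad |\nu_k(\mathbf x)|\le q^{-1}-1.$$
Each $\nu_k$ is a continuous function of $x_0,\dots,x_k$. Hence
$$\mathbf x\mapsto\big(\mathsf L^{-1}(x_{k+1}-\nu_k(\mathbf x))\big)_{k\ge0}$$
maps the product of unit balls continuously into itself in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. For this fixed point, $X_{k+1}=X_k^+$ for all $k$.

The truncation at $\bar\rho$ is never active. Indeed, suppose that $u_0,\dots,u_k$ is an orbit of $T$. Monotonicity of the scheme and (3.17) give
$$\tfrac12\rho_k^{11/4}\le J(u_k)-J_*\le J(u_0)-J_*\le4\rho_0^{11/4}.$$
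Thus $\rho_k\le3\rho_0$ and $\rho_k^+\le4\rho_0\le\bar\rho$. By induction, $u_{k+1}=T(u_k)\in\mathcal C$ for all $k$.

Next, $\rho_k\to0$. Otherwise Lemma 2.1 would provide a stationary accumulation point in $\mathcal C$, contrary to Lemma 3.6. So all accumulation points lie in $\mathcal S$.

Lift $\theta_k$ to $\mathbb R$ so that $\theta_{k+1}-\theta_k=O(\rho_k)$, and put $\Theta_k=\theta_k+6\log\rho_k$. By (3.1) and (3.18),
$$
\Theta_{k+1}-\Theta_k=-6\rho_k^{3/4}\big(\Gamma(\Theta_k)+o(1)\big),\qquad \Gamma(\Theta)=\tfrac{11}4(2+\sin\Theta)+6\cos\Theta.
$$
Since $\Gamma(\pi)=-\frac12$, for large $k$ the increment is positive whenever $\Theta_k$ lies in a fixed neighborhood of $\pi+2\pi\mathbb Z$. The increments tend to zero, so eventually $\Theta_k$ cannot cross any of these neighborhoods downward. Hence $\Theta_k$ is bounded below, and
$$\theta_k=\Theta_k-6\log\rho_k\to\infty.$$
Because $\theta_{k+1}-\theta_k\to0$, every point of $\mathcal S$ is an accumulation point.

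If $m=1$ and $\mu=\mu_1$, then $V_m=V$ and $d=0$. No sequence $\mathbf x$ has to be chosen, and the argument applies to every $u_0\in\mathcal C$ with $\rho_0\le\bar\rho/4$. This set has nonempty interior in $V$. ∎

**Corollary 3.7.** *For the data of Theorem 3.1, the Kurdyka–Łojasiewicz inequality fails at every $\bar u\in\mathcal S$. That is, there is no increasing concave function $\phi\in C[0,s_0)\cap C^1(0,s_0)$ such that*
$$\phi'(J(u)-J_*)\,\|J'(u)\|_*\ge1$$
*for all $u$ in a ball around $\bar u$ with $0<J(u)-J_*<s_0$.*

*Proof.* Suppose that $\phi$ exists, and argue as in (2.5) with $\phi$ in place of the cube root. Then the steps that start in the ball have finite total length. Since $\bar u$ is an accumulation point, the whole sequence converges to $\bar u$. This contradicts Theorem 3.1. ∎

## 4. Denoising and optimal control: The exact threshold.

Let $j_{m,k}$ and $j'_{m,k}$ denote the positive zeros of the Bessel function of order $m$ and of its derivative. The first Neumann eigenvalues of $-\Delta$ on the unit disc are
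$$\lambda_1=0,\qquad \lambda_2=\lambda_3=(j'_{1,1})^2\approx3.39,\qquad \lambda_4\approx9.33.$$
The eigenfunctions for $\lambda_2$ have angular frequency one.

**Corollary 4.1.** *Let $\Omega$ be the unit disc, $Y=L^2(\Omega)$, and $K=I$. The scheme (2.1) converges for all $f$ and $u_0$ if and only if*
$$\beta p(1-p)\,\varepsilon^{p-2}\le1+\alpha\,(j'_{1,1})^2.\tag{4.1}$$
*If (4.1) fails, there are $f\in C_c^\infty(\Omega)$ and $u_0\in V$ for which the accumulation points form a circle.*

*Proof.* Conditions (K1)–(K3) hold, and $\mu_2=1+\alpha\lambda_2$ is rotational of order one. Apply Theorems 2.2 and 3.1. ∎

*Remark* 4.2. For $K=I$, dimension two is the lowest in which nonconvergence occurs, by Theorem 2.2(b). The example extends to the product of the disc with a bounded Lipschitz domain $\Omega'\subset\mathbb R^{n-2}$, by taking functions independent of the new variables. If the second Neumann eigenvalue of $\Omega'$ is at least $\lambda_2$, then $\mu_2$ is unchanged. Thus (4.1) is the exact threshold on such cylinders in every dimension $n\ge3$.

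We turn to the control problem. Let $S=(-\Delta)^{-1}$ with Dirichlet boundary conditions, and let $\tilde\alpha\ge0$. As in [9, Remark 4.4], consider the tracking term
$$\tfrac12|Su-z_d|_2^2+\tfrac{\tilde\alpha}2|u|_2^2.\tag{4.2}$$
It corresponds to $Ku=(Su,\sqrt{\tilde\alpha}\,u)$ and $f=(z_d,0)$, so that $Q=S^2+\tilde\alpha$. Conditions (K1)–(K3) follow from elliptic regularity. The right-hand side $Q\hat b+\hat h$ of Theorem 3.1 is produced by the desired state
$$z_d=S\hat b-\Delta(\tilde\alpha\hat b+\hat h)\in C^\infty(\bar\Omega).$$

**Corollary 4.3.** *Let $\Omega$ be the unit disc.*

(i) *Let $K$ satisfy* (K1)–(K3), *and let $\alpha,\beta>0$ and $p\in(0,1)$ be arbitrary. For every sufficiently small $\varepsilon$ there are $f$ and $u_0$ for which the accumulation points of (2.1) form a circle. For (4.2) this occurs with a desired state $z_d\in C^\infty(\bar\Omega)$.*

(ii) *For (4.2) with $\alpha\ge1/100$, the scheme converges for all $z_d\in C^\infty(\bar\Omega)$ and all $u_0\in V$ if and only if $\kappa\le\mu_2$.*

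*Proof.* (i) Since $\kappa\to\infty$ as $\varepsilon\to0$, it suffices to find one rotational eigenvalue. The square roots of the Neumann eigenvalues in $V_m$ are $0$, the numbers $j_{1,k}$, and the numbers $j'_{lm,k}$ with $l,k\ge1$. By [1, section 9.5],
$$
j'_{m,1}=m+\gamma_1m^{1/3}+o(1),\qquad j'_{m,2}>j_{m,1}=m+\gamma_2m^{1/3}+o(1),\qquad j_{1,k}=(k+\tfrac14)\pi+o(1),
$$
where $\gamma_1\approx0.81$ and $\gamma_2\approx1.86$. Also $j'_{lm,k}\ge2m$ for $l\ge2$.

In particular $j'_{m+1,1}-j'_{m,1}\to1$. For infinitely many $m$, the number $j'_{m,1}$ therefore has distance at least $1/3$ from all the other square roots. For these $m$, the double eigenvalue $\alpha(j'_{m,1})^2$ of $-\alpha\Delta$ is separated by at least $\alpha m/3$ from the rest of the spectrum in $V_m$.

Choose such an $m$ with $\alpha m/3>2\|Q\|$, where $\|Q\|$ is the operator norm in $L^2(\Omega)$. By the min-max principle, $A$ has exactly two eigenvalues in $V_m$ in the interval
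$$[\alpha(j'_{m,1})^2,\ \alpha(j'_{m,1})^2+\|Q\|].$$
They are the lowest eigenvalues on the subspaces $\{a(r)\cos\vartheta\}$ and $\{a(r)\sin\vartheta\}$, and they coincide. Their common value is rotational.

(ii) We have $\|S^2\|=j_{0,1}^{-4}<0.03$. For $\alpha\ge1/100$ this is smaller than both $\alpha\lambda_2$ and $\alpha(\lambda_4-\lambda_2)$. The min-max argument with $m=1$ shows that $\mu_2=\mu_3$ is rotational, since the term $\tilde\alpha$ only shifts the spectrum. Apply Theorems 2.2 and 3.1. ∎

When $d>0$, the proof of Theorem 3.1 adjusts $d$ coordinates of the initial guess. The next example shows that nonconvergence need not depend on such an adjustment.

*Example* 4.4. On the unit disc let $P_0$ be the $L^2$ projection onto the constants, and let $Ku=(u,cP_0u)$ with $c^2>\alpha\lambda_2$. This is denoising with an additional penalty on the mean value. Conditions (K1)–(K3) hold, and $\mu_1=\mu_2=1+\alpha\lambda_2$ is rotational of order one. If (4.1) holds, then $J$ is convex and the scheme always converges. If (4.1) fails, there are smooth data for which the iterates accumulate on a circle for an open set of initial guesses.

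*Remark* 4.5. The data in these examples are specially constructed, and they are smooth but not analytic. We make no claim about generic or analytic data, or about schemes with $\varepsilon_k\to0$. Rotational symmetry supplies the circle of stationary points. We do not know whether the bound of Theorem 2.2(a) is exact on a domain such as the square.
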